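# Asymptotic Capacity of Many-Group Multicast and the Exact Low-SNR Loss of Max-Min-Fair Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station with $N$ antennas sends independent messages to $G$ groups of at most $m$ single-antenna receivers over known channels. Beamformers for this system are usually judged against the semidefinite relaxation (SDR) of the max-min-fair problem. This paper compares both with the Shannon limit. For Rayleigh channels and bounded power $P$, the max-min-fair capacity is shown to be $(1+o(1))(N/G)\log(1+P)$ when $N\to\infty$, $\log m=o(N)$ and $(\log G)/N\to\infty$. In this regime a whole group costs no more to serve than one receiver. The limit is attained by ordinary beams preceded by a binary parity-check code across the groups. The SDR, even with optimal scheduling, needs asymptotically at least $(m^{-1/2}+N^{-1/2})^{-2}$ times as much power when every group has $m$ independent channels. The same code determines the worst case over all channels as $P\to0$: the supremum of the ratio of capacity to the optimal beamforming rate, or to the SDR rate, is exactly $m$. For real-valued problems the two suprema are exactly $1/\sin^2(\pi/2m)$ and $m$.**

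***Index Terms*—Approximation bound, capacity, multicast, network coding, semidefinite relaxation (SDR), transmit beamforming.**

## I. Introduction

An antenna array gains by concentrating its energy in one direction. Multicast works against this, because a message must reach receivers in many directions. A beam shared by $m$ orthogonal receivers gives the weakest at most a fraction $1/m$ of the array gain. For a single group this loss cannot be avoided: over Rayleigh channels, the capacity stays bounded when the number of receivers grows in proportion to the number of antennas [1].

Max-min-fair beamforming and its SDR were introduced for one group in [2] and for several in [3]. The single-group relaxation gap was analyzed in [4]. Chang, Luo and Chi [5] proved that the multigroup gap is at most $30M$ for complex data and $80M^2$ for real data, where $M$ is the total number of receivers. They also conjectured that the largest group size is the right parameter. Later work brought the transmitter closer to the SDR value by stochastic and rank-two beamforming [6], [7]. All these guarantees use the SDR value as the benchmark. With one group, that value gives the capacity. With several groups, it leaves open how much a beamformer loses against the best possible transmitter.

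The multigroup system is equivalent to the finite-state compound broadcast channel [8]. The closest capacity results concern the limit $P\to\infty$ with the channels fixed. There, interference alignment achieves $NG/(N+G-1)$ degrees of freedom for almost all channels, which is optimal if every group has at least $N$ receivers [9], [10]. Rate splitting also improves on beamforming at high signal-to-noise ratio (SNR) [11]. These results do not determine the capacity at a fixed SNR. At low SNR interference becomes negligible, and separate transmissions attain the minimum energy per bit of the unicast Gaussian broadcast channel [12]. One might therefore expect the SDR to become optimal.

We show that it does not, and we measure the loss in two settings.

1. For Rayleigh channels with many antennas and exponentially many groups, multicast attains the unicast capacity at every bounded SNR, for any subexponential group size (Theorem 1). If $m\ge N$, the total rate of the SDR stays bounded while the total capacity grows linearly in $N$.
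2. As $P\to0$, the worst-case ratio of capacity to the beamforming rate is exactly $m$ for complex channels (Theorem 2) and exactly $1/\sin^2(\pi/2m)$ for real channels (Theorem 3).

Both results come from one code of rate close to one. It lets every receiver compute its message from packets carried by beams that point almost exactly at it, although only about one beam per group is transmitted.

Several ingredients are borrowed. Combining overheard packets is the idea of network coding [13], [14]. The parity checks have Gallager's form [15], and high-rate codes with several recovery sets per symbol appear in [16]. Random orthonormal beams are taken from [17]. The Gaussian rotation in Appendix I is that of Maurey and Pisier [18], and the limit $\cos^L(\pi/2L)\to1$ is familiar from the quantum Zeno effect [19]. The upper bounds in Theorems 2 and 3 follow quickly from known plank theorems [20]–[22]. The new step is to arrange the parity checks so that each recovery set is concentrated around a prescribed direction.

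## II. Multicast Beamforming, Semidefinite Relaxation and Capacity

Group $k\in\{1,\dots,G\}$ has $m_k\le m$ receivers, and $M=\sum_km_k$. Its $i$th receiver observes

$$y_{k,i}=\boldsymbol h_{k,i}^H\boldsymbol x+n_{k,i},$$

where $\boldsymbol x\in\mathbb C^N$ has average power at most $P$ and $n_{k,i}\sim\mathcal N_c(0,1)$ is white noise. The channels $\boldsymbol h_{k,i}\neq\mathbf 0$ are fixed and known to all terminals. This is the model of [5] with $\mathbf R_{k,i}=\boldsymbol h_{k,i}\boldsymbol h_{k,i}^H$ and the noise variances absorbed into the channels. We write

$$\mathbf H_k=[\boldsymbol h_{k,1},\dots,\boldsymbol h_{k,m_k}],\qquad \beta_k=\min_i\|\boldsymbol h_{k,i}\|^2 .$$

Matrix norms are spectral norms, and logarithms are natural.

If the groups are sent independent Gaussian signals with covariances $\mathbf W_k\succeq\mathbf 0$, the signal-to-interference-plus-noise ratio (SINR) is

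$$\mathrm{SINR}_{k,i}=\frac{\boldsymbol h_{k,i}^H\mathbf W_k\boldsymbol h_{k,i}}{1+\sum_{j\ne k}\boldsymbol h_{k,i}^H\mathbf W_j\boldsymbol h_{k,i}} .$$

The SDR of the max-min-fair problem is

$$v^\star=\max\Big\{\min_{k,i}\mathrm{SINR}_{k,i}\;:\;\mathbf W_k\succeq\mathbf 0,\ \sum_k\operatorname{tr}\mathbf W_k\le P\Big\}. \tag{1}$$

The beamforming optimum $u^\star$ is obtained by also requiring $\mathbf W_k=\boldsymbol w_k\boldsymbol w_k^H$.

With many groups, serving all of them at once is wasteful, so we also allow the SDR to schedule. A schedule uses covariances $\{\mathbf W_k^{(q)}\}$ during a fraction $\tau_q$ of the time, with average power at most $P$. Define

$$C_{\rm sdr}(P)=\sup_{\text{schedules}}\ \min_{k,i}\ \sum_q\tau_q\log\big(1+\mathrm{SINR}^{(q)}_{k,i}\big). \tag{2}$$

The *max-min-fair capacity* $C(P)$ is the supremum of the rates $R$ at which $G$ independent messages, each of rate $R$, can be delivered to their groups with vanishing error probability. The encoder may be any function of all the messages. Thus

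$$\log(1+u^\star)\le\log(1+v^\star)\le C_{\rm sdr}(P)\le C(P).$$

## III. Approximation Ratio Relative to Capacity

At low SNR, problem (1) and its rank-one version are governed by

$$E_{\rm bf}=\sum_k\min\{\|\boldsymbol w\|^2:\ |\boldsymbol h_{k,i}^H\boldsymbol w|^2\ge1\ \ \forall i\},$$

$$E_{\rm sdr}=\sum_k\min\{\operatorname{tr}\mathbf W:\ \mathbf W\succeq\mathbf 0,\ \boldsymbol h_{k,i}^H\mathbf W\boldsymbol h_{k,i}\ge1\ \ \forall i\}.$$

Indeed, every interference term lies between $0$ and $P\max\|\boldsymbol h_{k,i}\|^2$. Hence $u^\star/P\to1/E_{\rm bf}$ and $v^\star/P\to1/E_{\rm sdr}$ as $P\to0$. Time sharing makes $C$ concave, so $C'(0)=\lim_{P\to0}C(P)/P$ exists. We define

$$\Gamma_{\rm bf}=\lim_{P\to0}\frac{C(P)}{\log(1+u^\star)}=C'(0)E_{\rm bf},\qquad
\Gamma_{\rm sdr}=\lim_{P\to0}\frac{C(P)}{\log(1+v^\star)}=C'(0)E_{\rm sdr}. \tag{3}$$

These are the factors by which the two designs exceed the minimum energy per bit. They satisfy $1\le\Gamma_{\rm sdr}\le\Gamma_{\rm bf}$. We first recall three settings in which the SDR is the correct benchmark.

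### A. Unicast: $m=1$

Here $E_{\rm bf}=\sum_k1/\beta_k$, which is also the Shannon limit (see Lemma 1 below). So $\Gamma_{\rm bf}=\Gamma_{\rm sdr}=1$.

### B. One Group: $G=1$

The capacity is $\log(1+v^\star)$ [1], [2]. So $\Gamma_{\rm sdr}=1$.

### C. Separately Encoded Groups

Suppose that $\boldsymbol x=\sum_k\boldsymbol x_k$, where $\boldsymbol x_k$ depends only on message $k$. Let $\mathbf W_k$ be the time-averaged covariance of $\boldsymbol x_k$, so that $\sum_k\operatorname{tr}\mathbf W_k\le P$. Even a receiver that is given all the other messages needs $R\le\boldsymbol h_{k,i}^H\mathbf W_k\boldsymbol h_{k,i}$. Therefore $R\le P/E_{\rm sdr}$, whatever codebooks, schedules and decoders are used. Any low-SNR gain over the SDR must come from encoding the groups jointly.

## IV. Capacity and Approximation Ratio for General Multigroup Multicast

Our main result is the following.

**Theorem 1:** For every $\varepsilon\in(0,1)$ and $P_0>0$ there are positive constants $c$, $A$ and $N_0$ with the following property. Let

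$$N\ge N_0,\qquad m\le e^{cN},\qquad G\ge e^{AN}.$$

Suppose that $\mathbf H_1,\dots,\mathbf H_G$ are independent and that every $\boldsymbol h_{k,i}$ has distribution $\mathcal N_c(\mathbf 0,\mathbf I_N)$.

(a) With probability at least $1-e^{-cN}$, for all $0<P\le P_0$,

$$(1-\varepsilon)N\log(1+P)\le G\,C(P)\le(1+\varepsilon)N\log(1+P). \tag{4}$$

(b) Suppose also that every group has exactly $m$ independent channels. Then, with probability at least $1-e^{-cN}$, for all $P>0$,

$$G\,C_{\rm sdr}(P)\le(1+\varepsilon)N\log\Big(1+\Big(\frac1{\sqrt m}+\frac1{\sqrt N}\Big)^2P\Big). \tag{5}$$

The group size does not appear in (4). In (5), it costs about $10\log_{10}m$ dB when $m\ll N$. When $m\ge N$, the right-hand side of (5) is at most $4(1+\varepsilon)P$, however many antennas are used.

At low SNR, no channel produces a loss larger than $m$.

**Theorem 2:** Every instance with groups of size at most $m$ satisfies

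$$\Gamma_{\rm bf}\le m,\qquad\Gamma_{\rm sdr}\le\min\{m,N,G\}. \tag{6}$$

For every fixed $m$, the suprema over all $N$, $G$ and channels are

$$\sup\Gamma_{\rm bf}=\sup\Gamma_{\rm sdr}=m. \tag{7}$$

Thus removing the rank constraint does not improve the worst-case distance to the low-SNR Shannon limit. Taking $m=N^2$ in Theorem 1 shows that the bound $\Gamma_{\rm sdr}\le N$ is also asymptotically sharp.

By (6), the next example has the smallest dimensions in which $\Gamma_{\rm sdr}>1$ is possible.

**Example 1:** Let $N=G=m=2$. Let $\boldsymbol b_1,\boldsymbol b_2,\boldsymbol b_3$ be real unit vectors at mutual angles of $120^\circ$, and let $\boldsymbol b_k^\perp$ be $\boldsymbol b_k$ rotated by $90^\circ$. For $k=1,2$, put

$$\boldsymbol h_{k,1}=\boldsymbol b_k,\qquad\boldsymbol h_{k,2}=\tfrac2{\sqrt3}\boldsymbol b_k^\perp .$$

The two channels of each group are orthogonal, so $E_{\rm bf}=E_{\rm sdr}=2(1+3/4)=7/2$.

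Now send the two messages $x_1,x_2$ and their bitwise sum $x_1\oplus x_2$ in three slots, along $\boldsymbol b_1,\boldsymbol b_2,\boldsymbol b_3$. Receiver $(k,1)$ hears $x_k$ with gain one. Receiver $(k,2)$ hears each of the other two packets with gain one and adds them. Hence $C(P)\ge\frac13\log(1+P)$ and $\Gamma_{\rm sdr}\ge7/6$, although the relaxation has no gap as $P\to0$. ■

For real-valued problems, Appendix II shows that $\sup\Gamma_{\rm sdr}$ is still $m$, while

$$\sup\Gamma_{\rm bf}=\frac1{\sin^2(\pi/2m)} .$$

### A. Proof of Theorem 1

We need three lemmas. The first two give the upper bounds, and the third supplies the code.

**Lemma 1:** For every instance and every $\beta>0$,

$$\big|\{k:\beta_k\le\beta\}\big|\cdot C(P)\le N\log(1+\beta P/N), \tag{8}$$

$$C(P)\sum_k1/\beta_k\le P. \tag{9}$$

*Proof:* Consider an observer who receives $\boldsymbol y=\sqrt\beta\,\boldsymbol x+\boldsymbol n$, with $\boldsymbol n\sim\mathcal N_c(\mathbf 0,\mathbf I_N)$. It can simulate any receiver with $\|\boldsymbol h\|^2\le\beta$ by forming $\boldsymbol h^H\boldsymbol y/\sqrt\beta$ and adding independent noise. It therefore decodes every message with $\beta_k\le\beta$. Its capacity is $N\log(1+\beta P/N)$, which proves (8).

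Next, replace each group $k$ by such an observer with $\beta=\beta_k$. One use of the new channel amounts to $N$ uses of a scalar Gaussian broadcast channel with average power $P/N$. By Bergmans' converse [23], there are $p_k\ge0$ with $\sum_kp_k\le P/N$ such that

$$C(P)/N\le\log(1+\beta_kp_k)\le\beta_kp_k\quad\text{for all }k.$$

Dividing by $\beta_k$ and summing gives (9). ■

**Lemma 2:** Suppose that $G'$ of the groups have exactly $m$ receivers and satisfy $\|\mathbf H_k\|^2\le\Lambda$. Then

$$G'\,C_{\rm sdr}(P)\le N\log\Big(1+\frac{\Lambda P}{mN}\Big).$$

*Proof:* Fix one slot of a schedule and let $\mathbf T=\sum_k\mathbf W_k$. For a receiver $\boldsymbol h$ in group $k$, put

$$a=\boldsymbol h^H\mathbf W_k\boldsymbol h,\qquad t=\boldsymbol h^H\mathbf T\boldsymbol h,\qquad\rho=a/t\in[0,1],$$

with $\rho=0$ if $t=0$. Let $f(\rho,a)=\rho\log(1+a/\rho)$, with $f(0,a)=0$. Concavity of the logarithm gives

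$$\log(1+\mathrm{SINR})=\log(1+t)-\log(1+(1-\rho)t)\le\rho\log(1+t)=f(\rho,a). \tag{10}$$

Let $\mathbf T^+$ be the pseudoinverse of $\mathbf T$. Then $\mathbf W_k\preceq\operatorname{tr}(\mathbf T^+\mathbf W_k)\,\mathbf T$, so $\rho\le\operatorname{tr}(\mathbf T^+\mathbf W_k)$. These traces add up to $\operatorname{rank}\mathbf T\le N$, as in the user-capacity bound of [24]. Summing over the receivers of the $G'$ groups, we obtain

$$\frac1m\sum_{k,i}\rho_{k,i}\le N,\qquad\frac1m\sum_{k,i}a_{k,i}\le\frac\Lambda m\operatorname{tr}\mathbf T .$$

The function $f$ is nondecreasing in both arguments. It is also concave and homogeneous of degree one, hence superadditive. Multiply (10) by $\tau_q/m$ and sum over these receivers and all slots. The left-hand side is at least $G'$ times the minimum in (2). The right-hand side is at most $f(N,\Lambda P/m)$. ■

In the key lemma, $\mathbb F$ is $\mathbb R$ or $\mathbb C$. A *standard Gaussian* vector in $\mathbb F^N$ has distribution $\mathcal N(\mathbf 0,\mathbf I_N)$ or $\mathcal N_c(\mathbf 0,\mathbf I_N)$, respectively.

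**Lemma 3:** For every $\eta\in(0,1)$ there are constants $0<c_1<1/10$, $A_1\ge1$ and $N_1$ with the following property. Let $N\ge N_1$, $m\le e^{c_1N}$ and $K\ge e^{A_1N}$. Let

$$(\boldsymbol h_{k,1},\dots,\boldsymbol h_{k,m},\boldsymbol\xi_k),\qquad k=1,\dots,K,$$

be independent tuples in which every vector is standard Gaussian in $\mathbb F^N$ and $\boldsymbol\xi_k$ is independent of $(\boldsymbol h_{k,i})_i$. Put $\boldsymbol b_k=\boldsymbol\xi_k/\|\boldsymbol\xi_k\|$.

From these vectors and auxiliary randomness, one can construct a binary linear code $\mathcal C\subseteq\{0,1\}^K$ and a set $\mathcal S\subseteq\{1,\dots,K\}$ such that:

(i) Every assignment of bits to the coordinates in $\mathcal S$ extends to a codeword.

(ii) For every $k\in\mathcal S$ and every $i$, we have $\|\boldsymbol h_{k,i}\|^2\le(1+\eta)N$, and there is a set $\mathcal R_{k,i}$ of coordinates with

$$x_k=\bigoplus_{j\in\mathcal R_{k,i}}x_j\quad\text{for all }x\in\mathcal C, \tag{11}$$

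$$|\boldsymbol h_{k,i}^H\boldsymbol b_j|^2\ge(1-\eta)N\quad\text{for all }j\in\mathcal R_{k,i}. \tag{12}$$

(iii) $\mathrm E\{K-|\mathcal S|\}\le Ke^{-3c_1N}$.

Lemma 3 is proved in Appendix I. Note that the beam $\boldsymbol b_k$ is chosen without regard to the receivers of group $k$. They recover $x_k$ from other packets. Table I gives the resulting procedure.

**TABLE I. Coded Beamforming Procedure**

| Step | Operation |
|---|---|
| (S1) | Let $K=\lfloor G/N\rfloor$. Arrange $KN$ groups in an array with $K$ rows and $N$ columns. |
| (S2) | For each row, draw an independent, uniformly distributed unitary matrix. Its $\ell$th column is the beam of position $\ell$ in that row. |
| (S3) | Apply Lemma 3 to each column of the array. Place the messages of the groups in $\mathcal S$ at their coordinates, and extend them bit by bit to codewords. Every position now holds a packet. |
| (S4) | Use one slot per row. Send the $N$ packets of the row on their beams, each with power $P/N$. |
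| (S5) | A receiver whose group is in $\mathcal S$ decodes the packets in its set $\mathcal R_{k,i}$, treating the other beams as noise, and adds them. |
| (S6) | Serve all remaining receivers one at a time, with matched beams of power $P$. |

We use two standard tail bounds. For a standard Gaussian $\boldsymbol z\in\mathbb F^N$ and $0<\delta<1$,

$$\Pr\big(\big|\|\boldsymbol z\|^2-N\big|>\delta N\big)\le2e^{-\delta^2N/8}. \tag{13}$$

For an $N\times s$ matrix $\mathbf H$ with independent $\mathcal N_c(0,1)$ entries and $t>0$ [25, Sec. 6.2],

$$\Pr\big(\|\mathbf H\|>\sqrt N+\sqrt s+t\big)\le e^{-t^2}. \tag{14}$$

*Proof of Theorem 1:* Choose $\eta\in(0,1)$ so small that

$$\frac{1-\eta}{(1+\eta)(1+2\eta P_0)}\ge1-\varepsilon,\qquad\frac{1+\eta}{1-\eta}\le1+\varepsilon. \tag{15}$$

Take $c_1$ and $A_1$ from Lemma 3. Let $A=A_1+1$ and $c\le c_1$. For large $N$, we then have $K\ge e^{A_1N}$.

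*Lower bound in (4).* By repeating receivers, we may assume that every group has size $m$. Within one column of the array, the beams are independent, uniform on the unit sphere, and independent of the channels. Multiplying them by independent radii turns them into standard Gaussian vectors. So Lemma 3 applies in (S3).

Consider a packet that a receiver must decode in (S5). By (12), its signal power is at least $(1-\eta)P$. The beams of the slot form an orthonormal basis, so the interference power is

$$\frac PN\big(\|\boldsymbol h\|^2-|\boldsymbol h^H\boldsymbol b|^2\big)\le2\eta P .$$

With independent Gaussian codebooks, all required packets are therefore decoded reliably at any rate below

$$r=\log\Big(1+\frac{(1-\eta)P}{1+2\eta P}\Big)\ge\frac{1-\eta}{1+2\eta P_0}\log(1+P). \tag{16}$$

By (11), these receivers obtain their messages.

It remains to bound the duration of (S6). A matched beam has rate

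$$\log(1+P\|\boldsymbol h\|^2)\ge\min\{1,\|\boldsymbol h\|^2\}\log(1+P)\ge\min\{1,\|\boldsymbol h\|^2\}\,r .$$

Hence $\max\{1,\|\boldsymbol h\|^{-2}\}$ slots suffice for one receiver. Since $\|\boldsymbol h\|^2$ has density $t^{N-1}e^{-t}/(N-1)!$, for $N\ge2$ we have

$$\mathrm E\big\{\|\boldsymbol h\|^{-2}\,\mathbf 1(\|\boldsymbol h\|<1)\big\}\le\frac1{(N-1)!}.$$

By Lemma 3(iii), for large $N$ the expected number of slots in (S6) is at most

$$m\big(N+Ge^{-3c_1N}\big)+\frac{mG}{(N-1)!}\le3Ge^{-2c_1N}.$$

By Markov's inequality, with probability at least $1-3e^{-c_1N}$ this number is at most $Ge^{-c_1N}\le\eta G/N$. This event does not depend on $P$. On it, the whole procedure takes at most $(1+\eta)G/N$ slots, so

$$G\,C(P)\ge\frac{Nr}{1+\eta}.$$

Together with (15) and (16), this is the lower bound. Since $C(P)$ depends only on the channels, the same probability bound holds over the channels alone.

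*Upper bound in (4).* By (13) and Markov's inequality, except with exponentially small probability, at least $(1-\eta)G$ groups have $\beta_k\le(1+\eta)N$. Then (8) gives

$$(1-\eta)G\,C(P)\le N\log(1+(1+\eta)P)\le(1+\eta)N\log(1+P).$$

Now apply (15).

*Bound (5).* By (14) and Markov's inequality, except with exponentially small probability, at least $(1-\eta)G$ groups have

$$\|\mathbf H_k\|^2\le(1+\eta)(\sqrt N+\sqrt m)^2 .$$

Lemma 2 and (15) give (5). Neither upper bound used the restrictions on $m$ and $G$.

All the exponents above depend only on $\eta$. Choosing $c$ smaller than each of them and $N_0$ large completes the proof. ■

### B. Proof of Theorem 2

*Upper bounds.* Ball's complex plank theorem [20] implies that, for any $m$ unit vectors $\boldsymbol a_i\in\mathbb C^N$, there is a unit vector $\boldsymbol w$ with $|\boldsymbol a_i^H\boldsymbol w|^2\ge1/m$ for all $i$. Applying it to each group gives $E_{\rm bf}\le m\sum_k1/\beta_k$. By (9), $C'(0)\sum_k1/\beta_k\le1$. Therefore $\Gamma_{\rm sdr}\le\Gamma_{\rm bf}\le m$.

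The choice $\mathbf W_k=\mathbf I_N/\beta_k$ gives $\Gamma_{\rm sdr}\le N$ in the same way. Finally, some group accounts for at least $E_{\rm sdr}/G$ of the sum defining $E_{\rm sdr}$. The capacity of that group alone shows that $C'(0)\le G/E_{\rm sdr}$. This proves (6).

*Sharpness.* We give the construction over either field $\mathbb F$, for use in Appendix II. Fix $m$, $\eta\in(0,1)$, and unit vectors $\boldsymbol a_1,\dots,\boldsymbol a_m\in\mathbb F^m$. Let $K=\lceil e^{A_1N}\rceil$, and let $\mathbf Z_1,\dots,\mathbf Z_K$ be independent $N\times m$ matrices with independent standard Gaussian entries. Set

$$\boldsymbol h_{k,i}=\mathbf Z_k\boldsymbol a_i .$$

Each channel is standard Gaussian, so Lemma 3 applies with independently drawn $\boldsymbol\xi_k$.

As $N\to\infty$, $\mathbf Z_k^H\mathbf Z_k/N\to\mathbf I_m$ in probability. For large $N$ there is thus a realization in which at least $(1-\eta)K$ indices belong to $\mathcal S$ and satisfy

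$$\|\mathbf Z_k\|^2\le(1+\eta)N. \tag{17}$$

Form an instance from these groups only, and let $G\ge(1-\eta)K$ be their number.

Encode their messages with $\mathcal C$. Send the $K$ packets one after another, with packet $j$ on beam $\boldsymbol b_j$ at power $P$. By (11) and (12),

$$C(P)\ge\frac1K\log(1+(1-\eta)NP),$$

and therefore

$$C'(0)\ge(1-\eta)^2N/G. \tag{18}$$

Now take the $\boldsymbol a_i$ orthonormal. If $\boldsymbol h_{k,i}^H\mathbf W\boldsymbol h_{k,i}\ge1$ for all $i$, then (17) gives

$$m\le\operatorname{tr}(\mathbf Z_k^H\mathbf W\mathbf Z_k)\le(1+\eta)N\operatorname{tr}\mathbf W .$$

So $E_{\rm sdr}\ge Gm/((1+\eta)N)$. With (18), this yields

$$\Gamma_{\rm bf}\ge\Gamma_{\rm sdr}\ge\frac{(1-\eta)^2}{1+\eta}\,m .$$

Letting $\eta\to0$ proves (7). ■

## V. Discussions

Theorem 1 is asymptotic, and the constants in its proof are far from practical. We examine its two size conditions.

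The condition on $m$ has the right order. Suppose that each group has $m\ge e^{\alpha N}$ independent channels, for a fixed $\alpha>0$. Choose $\kappa<1$ with $\kappa-1-\log\kappa<\alpha$. By Cramér's theorem, $\Pr(\beta_k\le\kappa N)\to1$. Then (8) gives $G\,C(P)\le(1+o(1))N\log(1+\kappa P)$ with high probability, which is below the unicast value.

Fewer groups still give an unbounded gain. Let $N'=\min\{N,\lfloor(\log G)/A\rfloor\}$ and switch off all but $N'$ antennas. If $N'\ge N_0$ and $m\le e^{cN'}$, Theorem 1 gives

$$G\,C(P)\ge(1-\varepsilon)N'\log(1+P) \tag{19}$$

for $P\le P_0$, with probability at least $1-e^{-cN'}$. For example, take $m=N$ independent channels per group and let $G$ be a sufficiently large fixed power of $N$. The total capacity then grows at least as $\log N$, while the total SDR rate stays bounded.

For schemes of our type, the dependence on $\log G$ cannot be improved. Call a scheme of block length $n$ *coded beamforming* if it has the following form. It sends finitely many packets. Packet $p$ is any function of the messages and has size $r_p$ nats. It is sent along a unit beam $\boldsymbol b_p$ with energy $e_p$, where $\sum_pe_p\le nP$. A receiver $\boldsymbol h$ may use packet $p$ only if $r_p\le e_p|\boldsymbol h^H\boldsymbol b_p|^2$, and the packets it uses must determine its message. Table I has this form.

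**Proposition 1:** Let every group have $m$ receivers, and let all $M\ge3$ channels be independent $\mathcal N_c(\mathbf 0,\mathbf I_N)$ vectors. With probability at least $1-2/M$, every coded beamforming scheme of common rate $R$ satisfies

$$GR\le\big(6N/m+18\log M\big)P .$$

*Proof:* Put $\lambda=9\log M$. Apply (14) with $t^2=2s\log M$ to every set of $s$ channels, for every $s\ge1$. Outside an event of probability at most $\sum_sM^{-s}\le2/M$, the matrix of any $s$ channels has squared norm at most $3N+\lambda s$.

Let $V$ be the collection of packets with $r_p\le2\lambda e_p$. Its entropy is at most $2\lambda nP$. If any other packet $p$ is used by $s$ receivers, then

$$sr_p\le e_p(3N+\lambda s)\le3Ne_p+sr_p/2,$$

so $sr_p\le6Ne_p$.

The conditional entropies of the $G$ messages given $V$ add up to at least $nGR-2\lambda nP$. For each receiver, the conditional entropy of its message is at most the total size of the packets outside $V$ that it uses. Summing over all receivers gives

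$$m(nGR-2\lambda nP)\le6NnP,$$

which is the claim. ■

At fixed $P$ and large $m$, coded beamforming therefore needs exponentially many receivers to reach (4). We do not know whether more general codes reach it with polynomially many.

## Appendix I
## Proof of Lemma 3

The idea is to join each channel to its group's beam by a quarter circle, divided into $L$ short steps. A parity check ties together indices whose paths pass through the same small cell at the same step. A receiver starts at its own channel and uses one check per step to pass to the other indices of that check. Their paths leave the cell in directions nearly orthogonal to the receiver's channel. After $L$ steps, the correlation with that channel is about $\cos^L(\pi/2L)$, which is close to one.

*Parameters.* Set

$$L=\lceil\pi^2/\eta\rceil,\qquad\theta=\frac\pi{2L},\qquad\delta=\frac\eta{24L},$$

$$c_1=\frac{\delta^2}{40(L+1)},\qquad A_1=2\log(9/\delta)+2,$$

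$$p=e^{-\delta^2N/8}=e^{-5(L+1)c_1N},\qquad s=\lceil e^{5c_1N}\rceil .$$

Then $\cos^L\theta\ge1-L\theta^2/2\ge1-\eta/8$. Throughout, $N$ is large in terms of $\eta$. In particular, $s\le e^N$.

*Paths.* For each index $j$, each $i\le m$ and $t=0,\dots,L$, define

$$\boldsymbol z_{j,i,t}=\cos(t\theta)\boldsymbol h_{j,i}+\sin(t\theta)\boldsymbol\xi_j,\qquad
\boldsymbol v_{j,i,t}=-\sin(t\theta)\boldsymbol h_{j,i}+\cos(t\theta)\boldsymbol\xi_j .$$

For fixed $(i,t)$, these $2K$ vectors are independent and standard Gaussian. Moreover,

$$\boldsymbol z_{j,i,0}=\boldsymbol h_{j,i},\qquad\boldsymbol z_{j,i,L}=\boldsymbol\xi_j,\qquad
\boldsymbol z_{j,i,t+1}=\cos\theta\,\boldsymbol z_{j,i,t}+\sin\theta\,\boldsymbol v_{j,i,t}. \tag{A1}$$

Call $j$ *typical* if $\big|\|\boldsymbol z_{j,i,t}\|^2-N\big|\le\delta N$ for all $i$ and $t$. By (13), an index is atypical with probability at most $2m(L+1)p$.

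*Blocks.* By the usual volume bound, the ball of radius $\sqrt{2N}$ in $\mathbb F^N$ can be partitioned into

$$J\le(9/\delta)^{2N}$$

cells of diameter at most $\delta\sqrt{N/2}$. Fix such a partition.

For each pair $(i,t)$ with $0\le t<L$, the *members* of a cell are the indices $j$ for which $\boldsymbol z_{j,i,t}$ lies in that cell. A cell is *crowded* if it has at least $e^N$ members. Put the members of each crowded cell in uniformly random order and cut the list into blocks of size $s$, leaving fewer than $s$ indices over. These are the *$(i,t)$-blocks*. Given the Gaussian vectors, all the orders are drawn independently. Two distinct indices in the same $(i,t)$-block are *$(i,t)$-mates*.

*The code.* Call $j$ *frozen* if it is atypical, or if for some pair $(i,t)$ with $t<L$ it belongs to no $(i,t)$-block. Each cell leaves out fewer than $e^N$ of its members, so at most $mLJe^N$ typical indices are frozen. Define $\mathcal C$ by

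$$x_j=0\ \text{ for every frozen }j,\qquad\bigoplus_{j\in B}x_j=0\ \text{ for every block }B. \tag{A2}$$

There are at most $mLK/s$ blocks. Choose an information set $\mathcal I$, that is, a set of $\dim\mathcal C$ coordinates that can be prescribed freely. It contains no frozen index. Since $K-|\mathcal I|$ is at most the number of equations in (A2),

$$\frac{\mathrm E\{K-|\mathcal I|\}}K\le2m(L+1)p+\frac{mLJe^N}K+\frac{mL}s. \tag{A3}$$

*Recovery sets.* Fix a typical index $k$ and a receiver index $i$, and write $\boldsymbol h=\boldsymbol h_{k,i}$. Let $\mathcal T_0=\{k\}$, and let $\mathcal T_{t+1}$ consist of all $(i,t)$-mates of the indices in $\mathcal T_t$. Then $|\mathcal T_t|\le s^t$.

If $j\in\mathcal T_t$ lies in an $(i,t)$-block, then (A2) expresses $x_j$ as the sum of its mates. Otherwise $j$ is frozen and $x_j=0$. By induction, $x_k$ equals the sum of a fixed subset of the coordinates in $\mathcal T_L$, on all of $\mathcal C$. Delete the frozen indices from that subset and call the result $\mathcal R_{k,i}$. This proves (11).

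Call an index $j$ *adverse at step $t$* if

$$\operatorname{Re}\boldsymbol h^H\boldsymbol v_{j,i,t}<-\delta N .$$

Say that $(k,i)$ *succeeds* if, for every $t<L$, no index in $\mathcal T_{t+1}$ is adverse at step $t$.

Suppose that $(k,i)$ succeeds. Put $\alpha_0=1-\delta$ and $\alpha_{t+1}=\alpha_t\cos\theta-2\delta$. We claim that

$$\operatorname{Re}\boldsymbol h^H\boldsymbol z_{j,i,t}\ge\alpha_tN\quad\text{for all }j\in\mathcal T_t. \tag{A4}$$

For $t=0$ this holds because $k$ is typical. Let $j'\in\mathcal T_{t+1}$ be a mate of $j\in\mathcal T_t$. The two indices share a cell and $\|\boldsymbol h\|\le\sqrt{2N}$, so

$$\operatorname{Re}\boldsymbol h^H\boldsymbol z_{j',i,t}\ge(\alpha_t-\delta)N .$$

Since $j'$ is not adverse at step $t$, (A1) gives

$$\operatorname{Re}\boldsymbol h^H\boldsymbol z_{j',i,t+1}\ge\big((\alpha_t-\delta)\cos\theta-\delta\sin\theta\big)N\ge\alpha_{t+1}N .$$

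This proves (A4).

The recursion yields $\alpha_L\ge\cos^L\theta-3L\delta\ge1-\eta/4$. Every $j\in\mathcal R_{k,i}$ is typical, so $\|\boldsymbol\xi_j\|^2\le(1+\delta)N$. Therefore

$$|\boldsymbol h^H\boldsymbol b_j|^2\ge\frac{(1-\eta/4)^2}{1+\delta}N\ge(1-\eta)N,$$

which is (12).

*Probability of failure.* Condition on the vectors of index $k$, assumed typical. Fix $t$ and condition also on $\boldsymbol z_{j,i,t}$ for all $j\ne k$. This determines the members of every cell for the pair $(i,t)$. The vectors $\boldsymbol v_{j,i,t}$, $j\neq k$, remain independent and standard Gaussian. Hence these indices are adverse independently, each with probability at most

$$\exp\Big(-\frac{\delta^2N^2}{2\|\boldsymbol h\|^2}\Big)\le p .$$

Consider a crowded cell with $n\ge e^N$ members. By Hoeffding's inequality, it has more than $2pn$ adverse members other than $k$ with probability at most

$$e^{-2p^2n}\le\exp(-2e^{N/2}).$$

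Take a union bound over cells and steps, and allow $k$ itself to be adverse. Outside an event of probability at most $LJ\exp(-2e^{N/2})\le p$, the following holds:

$$\text{at each step, every crowded cell with }n\text{ members has at most }3pn\text{ adverse members.} \tag{A5}$$

Now condition on all the Gaussian vectors, assuming (A5). Only the orders remain random. The set $\mathcal T_t$ is determined by the orders at steps before $t$, so it is independent of the $(i,t)$-blocks. An index outside the crowded cells has no mates. If $j$ belongs to a crowded cell with $n$ members, each other member is its mate with probability at most $(s-1)/(n-1)\le s/n$. Thus $j$ has an adverse mate with probability at most $3ps$. A union bound over $j\in\mathcal T_t$ and $t<L$ gives

$$\Pr\big(k\text{ is typical and }(k,i)\text{ fails}\big)\le p+3Lps^L\le4Lps^L. \tag{A6}$$

*Conclusion.* Let $\mathcal S$ consist of those $k\in\mathcal I$ for which $(k,i)$ succeeds for every $i$. Properties (i) and (ii) hold by construction. By (A3) and (A6),

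$$\frac{\mathrm E\{K-|\mathcal S|\}}K\le m\Big(2(L+1)p+\frac{LJe^N}K+\frac Ls+4Lps^L\Big).$$

Our choice of parameters gives

$$p\le e^{-5c_1N},\qquad \frac{Je^N}K\le e^{-N},\qquad\frac1s\le e^{-5c_1N},\qquad ps^L\le2^Le^{-5c_1N}.$$

Since $m\le e^{c_1N}$, the bound is at most $e^{-4c_1N}$ times a constant depending only on $\eta$. For large $N$ this is at most $e^{-3c_1N}$, which proves (iii). ■

## Appendix II
## Approximation Ratio for the Real-Valued Problem

Let the channels, inputs and beamformers be real, with noise distributed as $\mathcal N(0,1)$. We measure rates per two real channel uses, so that a scalar channel again has capacity $\log(1+\mathrm{SNR})$. Definition (3) and Lemma 1 then hold without change.

**Theorem 3:** For every fixed $m$, the suprema over all real-valued instances with groups of size at most $m$ are

$$\sup\Gamma_{\rm sdr}=m,\qquad\sup\Gamma_{\rm bf}=\frac1{\sin^2(\pi/2m)} .$$

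*Proof:* The matrices

$$\mathbf W_k=\sum_i\frac{\boldsymbol h_{k,i}\boldsymbol h_{k,i}^T}{\|\boldsymbol h_{k,i}\|^4}$$

show that $E_{\rm sdr}\le m\sum_k1/\beta_k$. By (9), $\Gamma_{\rm sdr}\le m$. The construction in Section IV-B, with $\mathbb F=\mathbb R$, shows that this bound is sharp.

For any $m$ unit vectors $\boldsymbol a_i\in\mathbb R^N$, there is a unit vector $\boldsymbol w$ with $|\boldsymbol a_i^T\boldsymbol w|\ge\sin(\pi/2m)$ for all $i$. This is the zone theorem of Jiang and Polyanskii [21], in the form stated in [22]. Applying it to each group and using (9) gives $\Gamma_{\rm bf}\le1/\sin^2(\pi/2m)$. This settles the case $m=1$.

For $m\ge2$, use the construction in Section IV-B with

$$\boldsymbol a_i=\big(\cos(i\pi/m),\ \sin(i\pi/m),\ 0,\dots,0\big)^T,\qquad i=1,\dots,m .$$

Every direction in the plane of these vectors is within an angle $\pi/2m$ of being perpendicular to one of them. By (17), every $\boldsymbol w\in\mathbb R^N$ therefore satisfies

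$$\min_i|\boldsymbol h_{k,i}^T\boldsymbol w|^2\le\sin^2(\pi/2m)\,\|\mathbf Z_k^T\boldsymbol w\|^2\le(1+\eta)N\sin^2(\pi/2m)\,\|\boldsymbol w\|^2 .$$

Hence $E_{\rm bf}\ge G/\big((1+\eta)N\sin^2(\pi/2m)\big)$. With (18),

$$\Gamma_{\rm bf}\ge\frac{(1-\eta)^2}{(1+\eta)\sin^2(\pi/2m)} .$$

Letting $\eta\to0$ completes the proof. ■
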